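# Limits of dynamical mean-field theory for uncoupled one-variable excitable neurons: A square-root law of synchronization for Poisson inputs with random amplitudes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hasegawa's dynamical mean-field approximation (DMA) predicts that uncoupled neurons receiving weak white noises with correlation coefficient $c$ have the synchronization ratio $S=c$, whatever the input. We determine how long this holds for one-variable excitable neurons with a periodic drift, whose variable counts the spikes. The input is a frozen Poisson train of alpha functions whose amplitudes have a continuous, compactly supported density. As the noise amplitude $\beta_0$ tends to zero, DMA is asymptotically exact, in probability over the input, up to the time $\beta_0^{-1+\epsilon}$. At all times much longer than $\beta_0^{-1}\ln(1/\beta_0)$, the variance is proportional to $\beta_0$ instead of $\beta_0^2$, and
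$$S\to1-\sqrt{1-c}.$$
Within this class, the limit is independent of the drift, the input rate and the amplitude density. In the same regime, the best polynomial of degree $n$ in the noise misses the limiting fraction $\binom{2n}{n}4^{-n}$ of the variance. In particular, linear response misses one half.

## I. INTRODUCTION

A neuron driven repeatedly by the same fluctuating current can fire with great reliability [1]. The variability that remains may be reduced by pooling many neurons, but only as far as it is uncorrelated between them [2]. It is therefore important to know how correlations of the noise are passed on to the response.

Building on the moment method of Rodriguez and Tuckwell [3], Hasegawa developed DMA [4,5]. It replaces an ensemble of $K$-variable noisy neurons by $K(K+2)$ deterministic equations. Reference [5], called H below, includes common and independent noises. For uncoupled neurons it gives the model-independent formula
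$$S(t)=c,\tag{1}$$
where $c$ is the common fraction of the noise variance [Eq. (36) of H]. The derivation assumes weak noise. H proposes the method for arbitrary inputs and illustrates this with a Poisson spike train.

The transfer of correlations has since been studied extensively without a frozen stimulus. Linear-response calculations for small $c$ give a gain that depends on the firing rate [6] or on the phase response curve [7]. For weakly noisy oscillators, Abouzeid and Ermentrout [8] derived by perturbation theory the long-time correlations $1-\frac13\sqrt{3(3-c)(1-c)}$ and $1-\sqrt{1-c^2}$ for two standard response curves. Square-root singularities at $c=1$ also occur for threshold neurons [9]. Intermittent desynchronization of commonly driven systems by weak perturbations is described in Refs. [10].

Reference [8] is the closest precursor of our result. If its common noise is read as a weak frozen stimulus, the singularity at $c=1$ suggests a variance proportional to the amplitude of the independent noise. That calculation relies on averaging along a weakly perturbed limit cycle, which is not available for an excitable neuron driven by spikes of finite size.

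We have two aims, both for uncoupled one-variable excitable neurons driven by Poisson inputs with random amplitudes. One is to prove that Eq. (1) lasts for a time $\beta_0^{-1+o(1)}$ and, for $0<c<1$, no longer. The other is to find the law that replaces it. This law has no model-dependent parameter, and it yields a sharp lower bound for every finite-order expansion in the noise.

Section II defines the model and states the results. Section III gives an exact formula for the variance and the estimates needed to evaluate it. The results are proved in Sec. IV and discussed in Sec. V. Three lemmas are proved in the Appendices.

## II. DMA FOR AN EXCITABLE NEURON ENSEMBLE

### A. Equations of motion

We take the model of H with one variable per neuron and no coupling:
$$dv_i=[F(v_i)+I(t)]\,dt+d\Xi_i,\qquad \Xi_i=\beta_IW_i+\beta_CW_0,\qquad i=1,\dots,N.\tag{2}$$
Here $W_0,\dots,W_N$ are independent Wiener processes, and
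$$\beta_C^2=c\,\beta_0^2,\qquad \beta_I^2=(1-c)\,\beta_0^2.$$
We make two assumptions.

**(A1) Neuron.** $F$ is smooth, has period 1, and has exactly two zeros per period, both simple. The stable zero is $v_{\rm rest}$ and the unstable one is $v_{\rm th}$. Initially $v_i(0)=v_{\rm rest}$.

An example is the active rotator, $F(v)=a-\cos2\pi v$ with $|a|<1$. The variable $v_i$ is real, and each spike advances it by one.

**(A2) Input.** With the synaptic time constant as the unit of time,
$$I(t)=\sum_{t_n>0}A_n\,\alpha(t-t_n),\qquad \alpha(t)=t\,e^{1-t}\,\Theta(t),\tag{3}$$
where $\Theta$ is the step function. The times $t_n$ form a Poisson process of rate $\nu>0$. The amplitudes $A_n$ are independent, with a common density $f$ that is continuous on $\mathbb R$ and vanishes outside $[0,A_{\max}]$. Times, amplitudes and noises are independent.

The density $f$ may be arbitrarily narrow.

The input is frozen, so the bracket $\langle\cdot\rangle$ averages over the noises only. Put $\mu=\langle v_1\rangle$ and $\delta v_i=v_i-\mu$. The local variance, covariance, global variance and synchronization ratio of H are
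$$\gamma=\langle\delta v_1^2\rangle,\qquad \zeta=\langle\delta v_1\delta v_2\rangle,\qquad \rho=\frac{\gamma}{N}+\Big(1-\frac1N\Big)\zeta,\qquad S=\frac{\zeta}{\gamma}.\tag{4}$$
They are random through the input. The symbols $E$ and $P$ refer to all sources of randomness.

### B. Property of DMA and main results

For this model, Eqs. (16)–(18) of H read
$$\begin{aligned}
\dot{\hat\mu}&=F(\hat\mu)+\tfrac12F''(\hat\mu)\hat\gamma+I,\\
\dot{\hat\gamma}&=[2F'(\hat\mu)+F'''(\hat\mu)\hat\gamma]\,\hat\gamma+\beta_0^2,\\
\dot{\hat\rho}&=[2F'(\hat\mu)+F'''(\hat\mu)\hat\gamma]\,\hat\rho+\beta_C^2+\beta_I^2/N,
\end{aligned}\tag{5}$$
with initial values $(v_{\rm rest},0,0)$. Hats denote DMA values. The last two equations have the same coefficient, so $\hat\rho/\hat\gamma=1/N+(1-1/N)c$. Thus $\hat S=c$ as long as the solution exists.

**Theorem.** *Assume (A1) and (A2). There is a constant $D\in(0,\infty)$, depending only on $F$, $\nu$ and $f$, with the following property. Fix $N\ge2$ and $c\in[0,1)$. Let $\beta_0\to0$, and evaluate all moments at a time $T=T(\beta_0)\ge1$.*

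*(i) If $T\le\beta_0^{-1+\epsilon}$ for a fixed $\epsilon\in(0,1)$, then the DMA solution exists on $[0,T]$ with probability tending to one, and in probability*
$$\frac{\hat\mu-\mu}{\beta_0}\to0,\qquad \frac{\hat\gamma}{\gamma}\to1,\qquad \frac{\hat\rho}{\rho}\to1,\qquad S\to c.$$

*(ii) If $\beta_0T/\ln(1/\beta_0)\to\infty$, then in $L^1$*
$$\frac{\gamma}{\beta_0T}\to D,\qquad \frac{\gamma-\zeta}{\beta_IT}\to D.\tag{6}$$
*Consequently, in probability,*
$$S\to1-\frac{\beta_I}{\beta_0}=1-\sqrt{1-c}.\tag{7}$$

*(iii) If only $T/\ln(1/\beta_0)\to\infty$, the expectations of both ratios in Eq. (6) tend to $D$. Hence $E\zeta/E\gamma\to1-\sqrt{1-c}$.*

There is no upper restriction on $T$ in (ii). The net spike count $\lfloor v_i-v_{\rm rest}\rfloor$ differs from $v_i$ by a bounded amount, and $\gamma\to\infty$. Equation (7) therefore also holds for the correlation coefficient of the spike counts.

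Next we consider expansions in the noise. For a fixed input, let $\mathcal P_n$ be the sum of the Wiener chaoses of orders $0,\dots,n$ of $\Xi_1$. This is the closed span of the polynomial functionals of degree at most $n$. Their kernels may depend in any way on the input, on $T$ and on $\beta_0$. Define
$$\mathcal E_n=\frac1\gamma\min_{\Pi\in\mathcal P_n}\big\langle(v_1(T)-\Pi)^2\big\rangle .$$

**Corollary.** *Under the assumptions of part (ii), for each fixed $n$,*
$$\mathcal E_n\to\binom{2n}{n}4^{-n}\quad\text{in probability}.\tag{8}$$

The limits for $n=1,2,3$ are $1/2$, $3/8$ and $5/16$. For large $n$ they decrease only as $(\pi n)^{-1/2}$.

## III. EXACT TREATMENT OF THE VARIANCE

We write $v=v_1$, $\Xi=\Xi_1$ and $L=\max|F'|$. The distance on the circle $\mathbb R/\mathbb Z$ is $d(\cdot,\cdot)$. Constants $C$ may depend on $F,\nu,f,c$, but not on times or on $\beta_0$, which is assumed small.

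### A. Forward and backward densities

The noise is additive, so Eq. (2) defines a flow $\varphi_{s,t}$ path by path, in both directions of time. Each map is increasing and satisfies
$$\varphi_{s,t}(x+1)=\varphi_{s,t}(x)+1,\qquad \varphi_{s,t}'(x)=\exp\int_s^tF'(\varphi_{s,u}(x))\,du.$$

Let $E_1$ and $P_1$ refer to $W_1$ alone, with the input and $W_0$ fixed. Let $p_t$ be the density of $v(t)$ mod 1 under $P_1$. Put
$$Z(t)=\varphi_{t,T}'(v(t)),\qquad q_t(x)=E_1\varphi'_{t,T}(x).$$
Then $q_t$ is also a probability density on the circle. It describes the position at time $t$ of an orbit run backward from a uniformly distributed point at time $T$.

The derivative of $v(T)$ with respect to $dW_1(t)$ is $\beta_IZ(t)$. Its conditional mean, given $W_1$ up to time $t$, is $\beta_Iq_t(v(t))$. The Clark–Ocone formula [11] therefore gives
$$v(T)-E_1v(T)=\beta_I\int_0^Tq_t(v(t))\,dW_1(t).$$
The neurons are independent given $W_0$ and the input, so $\gamma-\zeta$ is the mean of the variance under $P_1$. Hence
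$$\gamma-\zeta=\beta_I\int_0^T\langle X_t\rangle\,dt,\qquad X_t=\beta_I\int_0^1p_t(x)\,q_t(x)^2\,dx.\tag{9}$$

We shall use a standard consequence of Girsanov's theorem. Add an adapted drift $h$ to Eq. (2), keeping the initial point, the input and $W_0$ fixed. For every $\eta>0$, the law of the path changes in total variation by at most
$$\eta+P_1\big(\|h\|_{L^2}>\eta\beta_I\big).\tag{10}$$
Indeed, if $h$ is stopped when its norm reaches $\eta\beta_I$, the relative entropy is at most $\eta^2/2$, and Pinsker's inequality applies.

**Lemma 1.** *For all $0\le t\le T$, $q_t\le C/\beta_I$.*

*Proof.* If $T-t\le1$, then $q_t\le e^L$. Otherwise write $E_1\varphi_{t+1,T}(y)=y+\chi(y)$. By monotonicity, the periodic function $\chi$ has oscillation at most 1.

For $u\in[t,t+1]$, consider the path $\varphi_{t,u}(x)+(x'-x)(t+1-u)$. It starts at $x'$, ends at $\varphi_{t,t+1}(x)$, and solves Eq. (2) with an extra drift bounded by $(1+L)|x-x'|$. By Eq. (10), $E_1\chi(\varphi_{t,t+1}(x))$ has Lipschitz constant at most $(1+L)/\beta_I$. Thus $q_t\le e^L+(1+L)/\beta_I$. ∎

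### B. Local variations of the input

A change of one amplitude affects the input at all later times. A suitable change of three amplitudes acts only on a bounded interval.

Call input times $s_1<s_2<s_3$ a *triple* if the gaps $g_1=s_2-s_1$ and $g_2=s_3-s_2$ are both at least 1. Put
$$\omega_2=-(1+g_1/g_2)\,e^{-g_1},\qquad \omega_3=(g_1/g_2)\,e^{-g_1-g_2},$$
so that $|\omega_j|\le1$. The *bump* of the triple is the exponential B-spline
$$\begin{aligned}
b(t)&=\alpha(t-s_1)+\omega_2\alpha(t-s_2)+\omega_3\alpha(t-s_3)\\
&=e^{1-(t-s_1)}\Big[(t-s_1)_+-\Big(1+\frac{g_1}{g_2}\Big)(t-s_2)_++\frac{g_1}{g_2}(t-s_3)_+\Big].
\end{aligned}\tag{11}$$
It is nonnegative and supported in $[s_1,s_3]$. Moreover $\int b\le e$ and $\int_{s_1}^{s_1+1}b=e-2>1/2$.

Let $A$ be the first amplitude of the triple, and write the other two as $Y_j+\omega_jA$. At fixed $Y=(Y_2,Y_3)$, the input depends on $A$ only through the term $Ab$. By *averaging over the bump* we mean integrating over $A$ with $Y$ and all other variables fixed.

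The conditional density $f_Y$ of $A$ is proportional to $f(A)f(Y_2+\omega_2A)f(Y_3+\omega_3A)$, so it is continuous. Let $M=\max f_Y$, and let $\mathcal T$ denote the collection of input times. Integration over $Y$ gives
$$E[M\mid\mathcal T]\le M_0:=4A_{\max}^2\|f\|_\infty^3.\tag{12}$$

Suppose that the bump lies in an interval of length at most $m$. Let $\Phi^A$ be the flow across this interval, in either direction. For all real $A$ and $z$, $|\partial_A\Phi^A(z)|$ lies between $\frac12e^{-Lm}$ and $e^{1+Lm}$. Under the bump average, $\Phi^A(z)$ mod 1 therefore has the density
$$H(x)=\sum_{A:\ \Phi^A(z)=x\ {\rm mod}\ 1}\frac{f_Y(A)}{|\partial_A\Phi^A(z)|}\le C_mM.\tag{13}$$
The sum has a bounded number of nonzero terms. It is jointly continuous in $x$, in $z$, and in the time integral of the remaining forcing (input plus noise), taken with the uniform norm.

### C. Sensitivity, contraction and local shape

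The first estimate is analogous to Wegner's bound on the density of states of a disordered system [12].

**Lemma 2** (Appendix A). *For all $0\le t\le T$ and all small $\beta_0$, including $\beta_0=0$,*
$$E\big[\,E[Z(t)\mid\mathcal T]^2\,\big]\le C.$$

Lemma 1 gives $X_t\le C\int p_tq_t=CE_1Z(t)$. Thus, for any event $G$ determined by the input times,
$$0\le X_t\le C/\beta_I,\qquad E[X_t;G]\le C\,P(G)^{1/2}.\tag{14}$$

Extend the Poisson train and $W_0$ to negative times. Let $\tilde I$ be the stationary input obtained by summing Eq. (3) over all $t_n$. Let $\psi_{s,t}$ be the noise-free flow for $\tilde I$, or for $I$ with $s,t\ge0$.

**Lemma 3** (Appendix B). *There is $\kappa>0$ with the following property. Let $s,t$ be in either order. Let $x,y$ be random points unaffected by the bumps supported between $s$ and $t$. Then*
$$E\,d(\psi_{s,t}x,\psi_{s,t}y)^{1/2}+E\,\psi'_{s^*,t}(\psi_{s,s^*}x)^{1/2}\le Ce^{-\kappa|t-s|}.\tag{15}$$
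*Here $s^*$ is a random time between $s$ and $t$. It takes values in a fixed set of at most $|t-s|+2$ points, and $P(|s^*-s|>u)\le Ce^{-\kappa u}$.*

Contraction of random circle maps is a classical phenomenon; see Ref. [13] and the work cited there. We give a direct proof because successive maps are dependent here.

For the input $\tilde I$, Eq. (15) shows that the limits
$$a_t=\lim_{n\to\infty}\psi_{-n,t}(0),\qquad r_t=\lim_{n\to\infty}\psi_{n,t}(0)\qquad({\rm mod}\ 1)$$
exist almost surely. It also shows that any other sequence of starting times tending to $\mp\infty$ gives the same limits in probability. Hence $a$ and $r$ are stationary ergodic orbits. The attractor $a_t$ depends only on the input before $t$, and the repeller $r_t$ only on the input after $t$. The second term of Eq. (15) and the ergodic theorem give
$$EF'(a_0)\le-2\kappa,\qquad EF'(r_0)\ge2\kappa.\tag{16}$$

It follows that the kernels
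$$\Lambda^a(u,t)=e^{\int_u^tF'(a)}\quad(u\le t),\qquad \Lambda^r(u,t)=e^{-\int_t^uF'(r)}\quad(u\ge t)$$
are almost surely square integrable in $u$. Denote their $L^2$ norms by $\sigma_t^a$ and $\sigma_t^r$. Both are at least $(2L)^{-1/2}$.

Let $p_t^*$ and $q_t^*$ be the normal densities, wrapped on the circle, with standard deviations $\beta_I\sigma^a_t$ and $\beta_I\sigma^r_t$ and with respective means
$$a_t+\beta_C\int_{-\infty}^t\Lambda^a(u,t)\,dW_0(u),\qquad r_t-\beta_C\int_t^\infty\Lambda^r(u,t)\,dW_0(u).$$
Put $\ell=(4+1/\kappa)\ln(1/\beta_0)$.

**Lemma 4** (Appendix C). *As $\beta_0\to0$, uniformly for $2\ell\le t\le T-\ell$,*
$$E\|p_t-p^*_t\|_1+E\|q_t-q^*_t\|_1\to0.$$

## IV. RESPONSE TO POISSON SPIKE TRAINS

### A. Long times

We take limits along arbitrary sequences with $\beta_0\to0$ and $3\ell\le t\le T-\ell$. By stationarity we may translate $t$ to a fixed time, so that $a_t$, $r_t$ and their kernels do not vary along the sequence.

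**The mean of $X_t$**

Let $G_m$ be the event that each of $(t-m,t)$ and $(t,t+m)$ contains a triple. These events increase with $m$, and $P(G_m)\to1$. On $G_m$, select one triple on each side by a translation-invariant rule depending only on the times.

The earlier bump does not affect $q_t$. Averaging over it gives
$$E[X_t;G_m]=E\Big[\int(E_1H)(x)\,\beta_Iq_t(x)^2\,dx\,;\,G_m\Big].\tag{17}$$
Here $H$ is the density (13) for the interval $[t-m,t]$ and the starting point $v(t-m)$.

Let $H^*$ be the corresponding density for the starting point $a_{t-m}$, the input $\tilde I$ and no noise. By Lemma 4, $d(v(t-m),a_{t-m})\to0$ in probability. The noise increments and $\tilde I-I$ also tend to zero on $[t-m,t]$. Therefore $\|H-H^*\|_\infty\to0$ in probability.

Both $q_t$ and $q_t^*$ are bounded by $C/\beta_I$. Hence
$$\beta_I\int q_t^2\le C,\qquad \beta_I\int|q_t^2-q_t^{*2}|\le C\|q_t-q_t^*\|_1\to0.$$
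From the explicit form of a normal density,
$$\beta_I\,q_t^*(x)^2\,dx\ \to\ \frac{\delta_{r_t}(dx)}{2\sqrt\pi\,\sigma^r_t}\qquad\text{weakly}.\tag{18}$$
The common noise only translates $q_t^*$, and it has disappeared from this limit.

The integral in Eq. (17) is bounded by $C_mM$, which is integrable by Eq. (12). Dominated convergence yields
$$E[X_t;G_m]\to D_m:=E\Big[\frac{H^*(r_t)}{2\sqrt\pi\,\sigma_t^r};G_m\Big].$$
The numbers $D_m$ involve only the noise-free system, so they do not depend on $c$. They are nondecreasing because $X_t\ge0$, and they are bounded by Eq. (14). Equation (14) also controls the complement of $G_m$. We conclude that
$$EX_t\to D:=\lim_{m\to\infty}D_m<\infty.\tag{19}$$

**Positivity of $D$**

Choose an interval $[A_0-2\eta,A_0+2\eta]$ on which $f>0$. Let $n$ be large and put $m=4\ln n$. Consider the event that $(t-m,t)$ contains exactly $n+2$ inputs: $n$ in $(t-m,t-m+1)$, one in $(t-3,t-2)$ and one in $(t-1,t)$.

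Each early input forms a triple with the two late ones. The sum of these $n$ bumps is nonnegative and supported in $(t-m,t)$. In this sum every early input has coefficient 1. The late coefficients have modulus at most $n(1+m)e^{4-m}$, which is below 1 for large $n$.

As in Sec. IIIB, use the first amplitude $A$ as the coordinate along this direction, and fix the offsets of the other amplitudes. With positive probability, the offsets are such that all $n+2$ amplitudes stay in $[A_0-2\eta,A_0+2\eta]$ while $A$ runs over $[A_0-\eta,A_0+\eta]$. On that range, the conditional density of $A$ is then bounded below by a positive constant.

As $A$ crosses the range, $v(t)$ increases by at least $\eta n-2\|F\|_\infty m$, whatever the noise and the earlier input. Fix $n$ so that this exceeds 1. Since $\partial_Av(t)\le ne^{1+Lm}$, the average of $p_t$ over $A$ is bounded below on the whole circle by a positive constant independent of $\beta_0$.

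The density $q_t$ does not depend on $A$, and $\beta_I\int q_t^2\to(2\sqrt\pi\sigma_t^r)^{-1}>0$ in probability. Hence $D>0$.

**Self-averaging**

Let $X'_t$, $p'_t$ and $q'_t$ be the corresponding quantities for a neuron that starts at rest at time $t-3\ell$, receives only the later inputs, and is observed at time $t+\ell$. Equation (14) and Lemma 4 apply to this neuron, with the same $p^*_t$ and $q^*_t$. By Lemma 1,
$$|X_t-X'_t|\le C\int p_t\,|q_t-q'_t|+C\int|p_t-p'_t|\,q'_t.$$

On $G_m$, average the first term over the earlier bump and the second over the later bump. Let $M_-$ and $M_+$ be the values of $M$ for these bumps. Equations (13) and (14) give
$$E|X_t-X'_t|\le C_m\,E\big[M_-\|q_t-q'_t\|_1+M_+\|p_t-p'_t\|_1\,;G_m\big]+CP(G_m^c)^{1/2}.$$
Both norms are at most 2 and tend to zero in probability. Letting first $\beta_0\to0$ and then $m\to\infty$, we obtain $E|X_t-X'_t|\to0$.

The variables $X'_t$ and $X'_u$ are independent when $|t-u|>4\ell$. Equation (14) gives $E X_t'^2\le C/\beta_0$. Thus
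$$\operatorname{Var}\Big(\frac1T\int_{3\ell}^{T-\ell}X'_t\,dt\Big)\le\frac{C\ell}{\beta_0T}.\tag{20}$$

**Proof of parts (ii) and (iii)**

The two end intervals of $[0,T]$ contribute at most $C\ell/T$ to the mean of $T^{-1}\int_0^TX_t\,dt$. Equations (9) and (19) therefore give $E(\gamma-\zeta)/(\beta_IT)\to D$ when $T/\ell\to\infty$. When $\beta_0T/\ell\to\infty$, the comparison with $X'_t$ and Eq. (20) give convergence in $L^1$.

The variance $\gamma$ depends on the noises only through $\beta_0$. We may thus compute it with $c=0$, where $\zeta=0$ and $\beta_I=\beta_0$. Since $D$ does not depend on $c$, parts (ii) and (iii) follow. ∎

**Proof of the Corollary**

Let $w_k$ be the fraction of $\gamma$ carried by the $k$th Wiener chaos. It does not depend on $c$, and $\mathcal E_n=\sum_{k>n}w_k$.

The responses $v_1(T)$ and $v_2(T)$ are the same functional of two Wiener processes with correlation $c$. Mehler's formula [11] multiplies the $k$th chaos by $c^k$, so $S=\sum_{k\ge1}w_kc^k$. Hence, for every $c\in(0,1)$, in probability,
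$$\sum_{n\ge0}\mathcal E_nc^n=\frac{1-S}{1-c}\ \to\ (1-c)^{-1/2}=\sum_{n\ge0}\binom{2n}{n}4^{-n}c^n.$$
All coefficients lie in $[0,1]$. Taking $c$ small and using induction on $n$ gives the convergence of each one. ∎

### B. Short times

**Amplification along the noise-free orbit**

Let $x_t$ be the noise-free solution of Eq. (2), and put $\Lambda(s,t)=\exp\int_s^tF'(x_u)\,du$. Lemma 2 with $\beta_0=0$ gives $E\Lambda(s,t)\le C$. Summing over the possible values of $s^*$ gives $E\Lambda(s,s^*)\le C(2+t-s)$. By Lemma 3 and the Cauchy–Schwarz inequality,
$$E\Lambda(s,t)^{1/4}\le C(2+t-s)^{1/4}e^{-\kappa(t-s)/2}.$$
Hölder's inequality between the exponents $1/4$ and 1 then gives, for each $\theta\in(1/4,1)$, a rate $\kappa_\theta>0$ with
$$E\Lambda(s,t)^\theta\le C_\theta e^{-\kappa_\theta(t-s)}.\tag{21}$$

With integer indices $i,j$, define
$$Q=\sum_{0\le i\le j\le T+1}\Lambda(i,j),\qquad \Sigma_t=\sum_{0\le i\le t}\Lambda(i,t),\qquad \Gamma_t=\int_0^t\Lambda(s,t)^2ds.$$
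Equation (21) gives $EQ^\theta\le C_\theta T$ and $E\Sigma_T^\theta\le C_\theta$. In particular, $\Sigma_T$ is bounded in probability. Choosing $\theta>(1-\epsilon)/(1-\epsilon/2)$ and using Markov's inequality, we find that
$$Q\le\beta_0^{-1+\epsilon/2}\tag{22}$$
with probability tending to one. Fix an input satisfying Eq. (22).

Moving one argument of $\Lambda$ by at most 1 changes it by a factor at most $e^L$. Therefore, for $u,t\le T$,
$$\Sigma_t+\int_0^T\Sigma_s\,ds+\int_u^T\Lambda(u,s)\,ds\le CQ,\qquad \Gamma_t\le C\Sigma_t^2,\qquad \Gamma_T\ge1/C.\tag{23}$$

**The true moments**

Put $\beta'=\beta_0^{1-\epsilon/8}$. Outside an event of probability smaller than every power of $\beta_0$, the oscillation of $\Xi$ on each interval $[j,j+1]$ with $0\le j\le T$ is at most $\beta'$. Integration by parts on these intervals shows that, for any $C^1$ kernel $K$,
$$|K|+|K'|\le\eta\,\Lambda(\cdot,t)\quad\Longrightarrow\quad\Big|\int_0^tK\,d\Xi\Big|\le C\eta\beta'\Sigma_t.\tag{24}$$

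The deviation $y=v-x$ satisfies
$$y_t=\int_0^t\exp\Big(\int_s^t\lambda_u\,du\Big)\,d\Xi(s),$$
where $\lambda$ is the difference quotient of $F$ between $x$ and $v$. We have $|\lambda|\le L$ and $|\lambda-F'(x)|\le C|y|$.

As long as $\int_0^t|y|\le1$, Eq. (24) gives $|y_t|\le C\beta'\Sigma_t$. By Eq. (23), both $\sup|y|$ and $\int|y|$ are then at most $C\beta'Q$, which tends to zero. These bounds therefore hold up to time $T$.

Now apply Eq. (24) to the kernel $\exp(\int_s^T\lambda)-\Lambda(s,T)$, for which $\eta=C\beta'Q$. This gives
$$\Big|y_T-\int_0^T\Lambda(s,T)\,d\Xi(s)\Big|\le C\beta'^2Q\,\Sigma_T\le C\beta_0^{1+\epsilon/4}\Sigma_T.$$
The exceptional event is negligible in mean square. Indeed, $|y_T|\le2\|F\|_\infty T+|\Xi(T)|$, and the linear term is Gaussian with variance at most $C\beta_0^2Q^2$.

The same estimate holds for every neuron. Hence, in probability,
$$\mu=x_T+o(\beta_0),\qquad \gamma=\beta_0^2\Gamma_T[1+o(1)],\qquad \zeta=\beta_0^2\Gamma_T[c+o(1)].\tag{25}$$

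**The DMA moments**

Put $z=\hat\mu-x$. As long as $\int_0^t(|z|+\hat\gamma)\le1$, variation of constants in Eq. (5) gives $0\le\hat\gamma_t\le C\beta_0^2\Gamma_t$ and
$$|z_t|\le C\int_0^t\Lambda(s,t)\hat\gamma_s\,ds\le C\beta_0^2\int_0^tdu\,\Lambda(u,t)\int_u^t\Lambda(u,s)\,ds\le C\beta_0^2Q\,\Sigma_t.$$
By Eqs. (22) and (23), $\int(|z|+\hat\gamma)\le C\beta_0^2Q^2\le C\beta_0^\epsilon$. The solution therefore exists and obeys these bounds up to time $T$.

It follows that $z_T=o(\beta_0)$ in probability, and that $\hat\gamma_T=\beta_0^2\Gamma_T[1+O(\beta_0^\epsilon)]$. Comparison with Eq. (25) proves part (i). ∎

## V. CONCLUSION AND DISCUSSION

For uncoupled neurons satisfying (A1) and (A2), we have proved the following in the weak-noise limit.

(a) For a typical input, DMA is asymptotically exact up to the time $\beta_0^{-1+\epsilon}$. For $0<c<1$, the exponent $-1$ cannot be improved.

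(b) Well beyond the time $\beta_0^{-1}\ln(1/\beta_0)$, the DMA formula $S=1-\beta_I^2/\beta_0^2$ is replaced by $S=1-\beta_I/\beta_0$.

(c) In that regime, no polynomial of fixed degree in the noise is asymptotically exact. Its least possible error is given by Eq. (8).

The square root has a simple heuristic explanation. A long random input occasionally brings the neuron close to the boundary between firing and not firing, and the distance to this boundary is locally uniform. Two neurons disagree when the boundary falls between their noise-induced displacements. This happens at a rate proportional to the mean absolute difference of the displacements, and hence to $\beta_I$.

Parts (i) and (iii) of the Theorem overlap for $\ln(1/\beta_0)\ll T\le\beta_0^{-1+\epsilon}$. In this range a typical stimulus gives $S\approx c$, while the stimulus-averaged moments already obey the square-root law. The average is dominated by rare stimuli.

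The result also changes the limit on pooling. In regime (ii),
$$\frac{\rho}{\gamma}\to\frac1N+\Big(1-\frac1N\Big)\big(1-\sqrt{1-c}\big).$$
For the ratio $\beta_C/\beta_0=1/2$ used in H, the limiting synchronization is $0.134$ instead of $0.25$. For small $c$, the floor of $\rho/\gamma$ in a large ensemble is about half the DMA value.

These results do not conflict with the simulations in H, which concern the membrane potential over a fixed time. At long times our variable measures the accumulated spike count. We have not treated Hodgkin–Huxley neurons, nonzero coupling, exactly equal input amplitudes, or the crossover between regimes (i) and (ii).

## APPENDIX A: QUIET INTERVALS AND PROOF OF LEMMA 2

**Quiet intervals**

Call $[s,s']$ *quiet* if the integrated forcing, input plus noise, changes by at most $\delta$ on each subinterval of length at most 1. We show that $\delta>0$ can be fixed so that quiet intervals have two properties.

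(Q1) For $s\le t\le s'\le T$, $Z(t)\le C[Z(s)+Z(s')]$. If $v(s)=v_{\rm rest}$, the term $Z(s)$ may be omitted.

(Q2) For each small $\eta>0$, if $s'-s$ is large enough, the flow across the interval in either direction is $\eta$-Lipschitz for the distance $d$ outside an arc of length $\eta$.

Choose disjoint open arcs $U$ and $V$ centered at $v_{\rm th}$ and $v_{\rm rest}$, with $F'\ge\lambda_0>0$ on $U$ and $F'\le-\lambda_0$ on $V$. There is a time $T_0$ after which every unforced orbit starting outside $U$ stays in the middle half of $V$.

By Gronwall's inequality, for small $\delta$ a forced orbit that is outside $U$ at time $t$ lies in $V$ during $[t+T_0,t+2T_0]\cap[s,s']$. By induction it stays in $V$ until $s'$. We choose $\delta$ so that this also holds in reversed time, with $U$ and $V$ exchanged.

Since $\dot Z=-F'(v)Z$, the function $Z$ decreases until the orbit is first outside $U$. It increases from $T_0$ time units later onward. In between it changes by a factor at most $e^{LT_0}$. This proves (Q1).

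For (Q2), choose $T_1$ with $e^{-\lambda_0T_1}<\eta$. Orbits in $U$ separate at rate at least $\lambda_0$. Hence the points whose orbits stay in $U$ during the first $T_1$ time units lie in an arc of length $\eta$. Outside this arc, the derivative of the flow is at most
$$\exp[L(T_0+T_1)-\lambda_0(s'-s-T_0-T_1)],$$
which is below $\eta^2$ for a long interval.

Take two points outside the arc. If the shorter path between them avoids it, their distance contracts by $\eta^2$. Otherwise their distance is at least $\eta$, and the image of the other path has length at most $\eta^2$. This proves (Q2) forward in time, and the backward case is symmetric.

We also need a bound on the input. Since $\alpha(u)\le2e^{-u/2}$ for $u\ge0$,
$$0\le I(t)\le\tilde I(t)\le2A_{\max}k(t),\qquad k(t)=\sum_{t_n\le t}e^{-(t-t_n)/2}.\tag{26}$$

**The sensitivity at an input time**

Let $s_1\in(0,T-1]$ be an input time. Let $s_2$ be the first input time after $s_1+1$, and $s_3$ the first after $s_2+1$. Put $\Delta(s_1)=s_3-s_1$. For the bump of this triple,
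$$\partial_Av(T)=\int_0^Tb(u)Z(u)\,du\ge\tfrac12e^{-L}Z(s_1).$$

As $A$ runs over $[0,A_{\max}]$, the value of $v$ at time $\min(s_3,T)$ changes by at most $2\|F\|_\infty\Delta(s_1)+eA_{\max}$. The remaining flow does not depend on $A$. It is increasing and commutes with integer shifts, so it enlarges this difference by at most 1.

The bump average of $Z(s_1)$ is therefore at most $CM\Delta(s_1)$. By Eq. (12),
$$E[Z(s_1)\mid\mathcal T]\le C\Delta(s_1).\tag{27}$$
For $s_1\in(T-1,T]$ the same bound holds because $Z(s_1)\le e^L$.

**The sensitivity between inputs**

Let $t_-$ be the last input time in $(0,t]$, or 0 if there is none. Let $t_+$ be the first input time in $(t,T]$, or $T$ if there is none. Put $g=t_+-t_-$.

By Eq. (26), $I\le\delta/2$ on $[t_-+\tau,t_+]$, where
$$\tau=2\ln_+[4A_{\max}k(t_-)/\delta].$$
If $t_-=0$, we take $\tau=0$.

Let $\mathcal B$ be the event that $\Xi$ changes by more than $\delta/2$ on some subinterval of $[t_-,t_+]$ of length at most 1. Outside $\mathcal B$, property (Q1) and the bound $|\dot Z|\le LZ$ give
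$$Z(t)\le Ce^{L\tau}[Z(t_-)+Z(t_+)].$$
The first term is omitted if $t_-=0$, and $Z(t_+)=1$ if $t_+=T$.

For $\beta_0=0$ the event $\mathcal B$ is empty. Otherwise
$$P(\mathcal B\mid\mathcal T)\le C(1+g)e^{-1/(C\beta_0^2)}.$$
Use $Z(t)\le e^{Lg}Z(t_+)$, and average over $W_1$ after $t_+$. Lemma 1 gives
$$E[Z(t);\mathcal B\mid\mathcal T]\le Ce^{Lg}\beta_I^{-1}P(\mathcal B\mid\mathcal T),$$
which is bounded when $g\le1/\beta_0$. When $g>1/\beta_0$, Lemma 1 directly gives $E[Z(t)\mid\mathcal T]\le C/\beta_I\le Cg$.

Together with Eq. (27), these bounds give
$$E[Z(t)\mid\mathcal T]\le C[1+k(t_-)]^{2L}\,[1+g+\Delta(t_-)+\Delta(t_+)],$$
where $\Delta$ is taken to be zero at $0$ and $T$. The last bracket is bounded by a constant plus a fixed number of exponential waiting times. If $t_->0$, then $k(t_-)$ is the value of $k$ at the last point of the two-sided train before $t$. That value has the law of $1+k(0)$. All these variables have moments of every order, uniformly in $t$ and $T$. This proves Lemma 2. ∎

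## APPENDIX B: PROOF OF LEMMA 3

**Good blocks**

Starting from $s$, fill the interval between $s$ and $t$ with as many consecutive blocks of length $2B_1+B_2$ as possible. Each block has two end sections of length $B_1\ge5$ and a middle section of length $B_2$. These lengths are fixed below.

Call a block *marked* if the following hold:

1. It contains exactly six inputs.
2. Its first five time units contain one input in each of the relative intervals $(0,1)$, $(2,3)$ and $(4,5)$, and so do its last five time units.
3. Both resulting triples have $M\le2M_0$.

By Eq. (12), a block is marked with a probability $\pi_0>0$, independently of all earlier inputs.

Put $k_0=16\nu+2$. Call a marked block *good* if $k\le k_0$ at its left end. By Eq. (26), we can fix $B_1$, independently of $B_2$, so that the middle section of every good block is quiet for the noise-free flow.

Consider $n$ consecutive blocks with left ends $u_j$. Let $n_g$ be the number of good ones, and $n'$ the number with $k(u_j)\le k_0$. Conditioning successively from left to right gives
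$$E\big[2^{-n_g}(1-\pi_0/2)^{-n'}\big]=1.$$

We can write $\sum_jk(u_j)=\sum_i\phi(t_i)$, where $0\le\phi\le2$ and $\int\phi=2n$. Campbell's formula gives
$$E\exp\sum_jk(u_j)=\exp\Big[\nu\int(e^\phi-1)\Big]\le e^{8\nu n}.$$
Hence $P(n'<n/2)\le e^{8\nu n-k_0n/2}=e^{-n}$, and
$$E\,2^{-n_g}\le(1-\pi_0/2)^{n/2}+e^{-n}.\tag{28}$$

**Contraction from one good block to the next**

Condition on everything except the bump variables $A$ of the good blocks. Goodness depends only on the times and the offsets $Y$. The remaining variables are therefore independent, with densities at most $2M_0$. The initial points are now fixed, and so is the flow outside the end sections of the good blocks.

Let $\Phi^A$ be the flow across one such end section, in the direction from $s$ to $t$. Let $\Psi$ be any fixed increasing homeomorphism commuting with integer shifts. There is $C_1$, independent of $B_2$ and $\Psi$, such that for all fixed points $x,y$ and every arc $J$,
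$$P(\Phi^Ax\in J)\le C_1|J|,\qquad E\,d(\Psi\Phi^Ax,\Psi\Phi^Ay)\le C_1d(x,y).\tag{29}$$
The first inequality is Eq. (13). The second follows from Eq. (13), the Lipschitz bound $e^{LB_1}$ for $\Phi^A$, and the identity
$$\int_0^1[\Psi(z+h)-\Psi(z)]\,dz=h.$$

Let two orbits enter a good block at distance $d_0$. Let $d_1$ be their distance after its middle section. Let $d_2$ be their distance on entering the next good block, or at time $t$ if there is none.

Average first over the bump in the entrance section. Except on an event of probability at most $2C_1\eta$, both orbits miss the exceptional arc of (Q2). On that exceptional event, use the Cauchy–Schwarz inequality and Eq. (29). This gives
$$E\sqrt{d_1}\le\sqrt{\eta e^{LB_1}d_0}+\sqrt{2C_1\eta}\,\sqrt{C_1d_0}.$$
Next average over the bump in the exit section. By Eq. (29), the conditional mean of $\sqrt{d_2}$ is at most $\sqrt{C_1d_1}$, however long the following stretch is.

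Choose $\eta$ so small that $E\sqrt{d_2}\le\frac12\sqrt{d_0}$, and then choose $B_2$ according to (Q2).

Let $s^*$ be the entrance time of the first good block, or $t$ if there is none. By iteration, the mean square root of the distance contracts by $2^{-n_g}$ between $s^*$ and $t$. Let the distance at $s^*$ tend to zero. Fatou's lemma then bounds the mean square root of the derivative by $2^{-n_g}$.

Equation (28) now gives Eq. (15). It also gives the tail bound on $s^*$, since $P(n_g=0)\le E2^{-n_g}$. ∎

## APPENDIX C: PROOF OF LEMMA 4

Put $s=t-\ell$. Let $x_u=\psi_{s,u}(v(s))$ be the noise-free orbit for the input $\tilde I$, and let $\Lambda^x(u,u')=\exp\int_u^{u'}F'(x)$. The limits below hold in probability, uniformly in the stated range of $t$ and $T$.

Lemma 3 gives $E\,d(x_u,a_u)^{1/2}\le Ce^{-\kappa(u-s)}$. Consequently:

1. $d(x_t,a_t)=o(\beta_0)$;
2. $\int_s^td(x_u,a_u)\,du$ is bounded in probability;
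3. $\int_{t-m}^td(x_u,a_u)\,du\to0$ for each fixed $m$.

By item 2, the supremum of $\Lambda^x/\Lambda^a$ over $s\le u\le u'\le t$ is bounded in probability. With item 3 and the square integrability of $\Lambda^a(\cdot,t)$, this gives
$$\big\|\Lambda^x(\cdot,t)1_{[s,t]}-\Lambda^a(\cdot,t)\big\|_{L^2(-\infty,t)}\to0.\tag{30}$$
By the ergodic theorem, $\int_s^uF'(a)=(u-s)EF'(a_0)+o(\ell)$ uniformly for $u\in[s,t]$. Equation (16) then gives
$$\sup_{s\le u\le u'\le t}\Lambda^x(u,u')\le e^{o(\ell)}=\beta_0^{-o(1)}.$$

Define the linear response
$$y_u=\int_s^u\Lambda^x(u',u)\,d\Xi(u').$$
Integration by parts gives $\sup_{[s,t]}|y|\le\beta_0^{1-o(1)}$. The process $x+y$ starts at $v(s)$ and solves Eq. (2) with the extra adapted drift
$$h=F(x)+F'(x)y-F(x+y)+\tilde I-I.$$
For $u\ge0$ we have $0\le\tilde I(u)-I(u)\le2A_{\max}k(0)e^{-u/2}$. Since $s\ge\ell\ge4\ln(1/\beta_0)$,
$$\|h\|_{L^2(s,t)}\le\beta_0^{2-o(1)}+Ck(0)\beta_0^2=o(\beta_I).$$

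Condition on the input, on $W_0$, and on $W_1$ up to time $s$. By Eq. (10), the expected total variation distance between the conditional laws of $v(t)$ and $x_t+y_t$ tends to zero. The latter law is normal, with mean and variance
$$x_t+\beta_C\int_s^t\Lambda^x(u,t)\,dW_0(u),\qquad \beta_I^2\int_s^t\Lambda^x(u,t)^2\,du.$$

The kernel $\Lambda^x$ is independent of the increments of $W_0$ after $s$, and $\Lambda^a$ is independent of $W_0$. By Eq. (30) and item 1, this mean differs from the mean defining $p_t^*$ by $o(\beta_0)$ modulo 1. The ratio of the two variances tends to 1, and the standard deviation defining $p^*_t$ is at least $\beta_I/\sqrt{2L}$. The two wrapped normal laws therefore approach each other in total variation. Averaging over $W_1$ up to time $s$ gives $E\|p_t-p_t^*\|_1\to0$.

For $q_t$, run the same argument backward from $s=t+\ell$. The starting point is the image of a uniform point under $\varphi_{T,s}$. It is unaffected by the bumps in $(t,s)$ and independent of the noise increments there. Lemma 3 and Eq. (10) hold in both directions of time, and the second inequality of Eq. (16) replaces the first. This gives $E\|q_t-q_t^*\|_1\to0$. ∎
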